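\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Kh}{\widehat{\mathbf{K}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\Pii}{\boldsymbol{\Pi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
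\newcommand{\g}{\mathbf{g}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{An Optimal One-Pass Sketch for Kernel Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel K-means finds non-linear clusters, but its kernel matrix $\K$ is often too large to keep. A standard remedy is to read $\K$ once and store only its product with a thin random matrix. For $k$ clusters, the best previous guarantees need a sketch with order $k/\eps$ columns to reach a $(1+\eps)$-approximate clustering. We show that the optimal number of columns is $\Theta(k+\sqrt{k\log k}/\eps)$. The upper bound comes from a correction that can be applied to any approximation of $\K$. If the approximation has error $\E$, then $O(r)$ further columns replace the excess cost $2\|\E\|_*$ of Pourkamali-Anaraki and Becker by $O(\sqrt{k\log k/r}\,\|\E\|_F)$. The lower bound holds for every distribution of the sketching matrix and every way of processing the sketch.
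\end{abstract}

\section{Introduction}

Kernel methods describe $n$ data points by the matrix $\K$ of their inner products in a feature space. Clusters that no hyperplane separates in the input space can then be found by K-means in the feature space. The price is a matrix with $n^2$ entries.

Pourkamali-Anaraki and Becker \cite{PB} proposed to make one pass over $\K$, keep a sketch $\K\Om$ with few columns, and cluster a low-rank approximation $\Kh$ built from it. Their main theorem says that the optimal clustering for $\Kh$ has excess cost at most $2\|\E\|_*$, where $\E=\K-\Kh$. For the best rank $r$ approximation $\K_r$, the bound is $\tr(\K-\K_r)$. Later analyses give relative error. With $k$ clusters, the smallest sketch known to give a $(1+\eps)$-approximation has $O(k/\eps)$ columns (Section~\ref{sec:prior}).

These methods discard $\E$. We spend part of the sketch on estimating the contribution of $\E$ to the cost of every possible cluster, and we minimize the corrected objective. For constant failure probability and $r\gtrsim\log k$, the results are as follows.
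\begin{itemize}
\item For any approximation $\Kh$, a correction computed from $2r$ Gaussian columns has excess cost $O(\sqrt{k\log k/r}\,\|\E\|_F)$ (Theorem~\ref{thm:main}).
\item One sketch with $O(r)$ columns has excess cost $O(\sqrt{k\log k}/r)\cdot\tr(\K-\K_r)$. Hence $O(k+\sqrt{k\log k}/\eps)$ columns give a $(1+\eps)$-approximation (Theorem~\ref{thm:onepass}).
\item No sketching algorithm improves on the first bound, or on this number of columns, by more than a constant factor (Theorem~\ref{thm:lower}).
\end{itemize}
The saving over $k/\eps$ is of order $\min\{1/\eps,\sqrt{k/\log k}\}$. Like the theorem of \cite{PB}, ours concern an exact minimizer of a surrogate objective, and we do not claim a polynomial-time algorithm. It is enough to search $n^{O(kr)}$ partitions, as for exact K-means on $r$ features.

\subsection{Notation}

Vectors and matrices are set in bold. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and trace norms. The standard basis vectors are $\e_i$, and $\one_S$ is the indicator vector of a set $S$. A Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. The Gaussian width of a set $X$ is $w(X)=\Ex\sup_{\x\in X}\langle\g,\x\rangle$, with $\g$ Gaussian. Logarithms are natural, and $a\lesssim b$ means $a\le cb$ for an absolute constant $c$. For a matrix $\B$ with $n$ columns, we use the seminorm
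\[
|\vv|_{\B}=\sum_{i=1}^n\|\B\e_i\|\,|v_i|,\qquad\text{which satisfies}\qquad\|\B\vv\|\le|\vv|_{\B}\le\|\B\|_F\|\vv\|.
\]

\section{Preliminaries}

\subsection{Kernel K-means Clustering}

Let $\K\in\R^{n\times n}$ be positive semidefinite and let $2\le k\le n$. For a non-empty set $S\subseteq\{1,\dots,n\}$, put $\uu_S=\one_S/\sqrt{|S|}$. A partition into $k$ non-empty clusters $S_1,\dots,S_k$ is represented by the matrix $\CC\in\R^{k\times n}$ with rows $\uu_{S_j}^T$. We denote the set of these matrices by $\mathcal C$. The total squared distance in feature space from the points to their centroids is
\begin{equation}\label{eq:cost}
\LL(\CC)=\tr\big((\I-\CC^T\CC)\K\big)=\tr(\K)-\sum_{j=1}^k\uu_{S_j}^T\K\uu_{S_j}.
\end{equation}
Let $\CC^*$ be a minimizer. The \emph{excess cost} of $\CC$ is $\LL(\CC)-\LL(\CC^*)$, and $\CC$ is a \emph{$\gamma$-approximation} if $\LL(\CC)\le\gamma\LL(\CC^*)$. Since $\CC^T\CC$ is an orthogonal projection of rank $k$, we have $\LL(\CC^*)\ge\tr(\K-\K_k)$.

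\subsection{One-Pass Sketches}

A \emph{sketching algorithm of width $s\ge1$} draws $\Om\in\R^{n\times s}$ from a distribution that does not depend on $\K$. It then outputs a member of $\mathcal C$ using only $\Om$, $\K\Om$ and its own randomness. The product can be accumulated in $O(ns)$ memory while the entries of $\K$ arrive in any order. This model contains the method of \cite{PB} and the Nystr\"om method with uniform sampling.

We will use four standard facts. In the first three, $\GG$ is an $m\times d$ Gaussian matrix.
\begin{enumerate}
\item[(F1)] For fixed $\B$, each of the events $\|\GG\B\|_F<\frac12\sqrt m\|\B\|_F$ and $\|\GG\B\|_F>2\sqrt m\|\B\|_F$ has probability at most $e^{-m/4}$. Indeed, $\|\GG\B\|_F^2/\|\B\|_F^2$ is a convex combination of $\chi^2_m$ variables, so by Jensen's inequality it obeys their Chernoff bounds.
\item[(F2)] If $m\ge d$, the least singular value of $\GG$ is at least $\sqrt m-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$. If $m=d$, then $\|\GG+\GG^T\|_2\le3\sqrt{2m}$ with probability at least $1-2e^{-m/4}$ \cite{DS}.
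\item[(F3)] If $X$ is a subset of the unit ball of $\R^d$, then $\sup_{\x\in X}\big|\|\GG\x\|-\sqrt m\|\x\|\big|\lesssim w(X)+t$ with probability at least $1-e^{-t^2}$ \cite[Theorem 1.4]{LMPV}.
\item[(F4)] For probability measures $\mu,\nu$ and bounded $f$, we have $\Ex_\mu f\le\KL(\mu\|\nu)+\log\Ex_\nu e^f$ (the Donsker--Varadhan inequality).
\end{enumerate}

\subsection{Prior Work on Efficient Kernel Clustering}\label{sec:prior}

Cohen et al.\ \cite{CEMMP} proved that the best approximation of rank $\lceil k/\eps\rceil$ gives a $(1+\eps)$-approximate clustering. Their Theorem 16 gives the same guarantee after projecting the points onto the span of $O(k/\eps)$ random linear combinations of them. The projected points have Gram matrix $\K\Om(\Om^T\K\Om)^\dagger\Om^T\K$, so this is a sketching algorithm of width $O(k/\eps)$. It is the best previous bound that we know in this model.

Wang, Gittens and Mahoney \cite{WGM} obtained the ratio $1+O(\eps)$ from a rank-restricted Nystr\"om approximation with $k/\eps$ features, for several kinds of sketch. Musco and Musco \cite{MM} used $O((k/\eps)\log(k/\eps))$ columns sampled by ridge leverage scores. Fern\'andez, Woodruff and Yasuda \cite{FWY} showed that $\Omega(nk/\eps)$ entries of $\K$ must be read in the worst case. Thus no method that samples columns can go below order $k/\eps$.

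When the feature vectors are explicit, a random projection to $O(\eps^{-2}\log(k/\eps))$ dimensions preserves all clustering costs \cite{MMR}; see also \cite{BBCGS}. That projection amounts to forming $\K^{1/2}\Om$, which a sketching algorithm does not see. The rows of $\K\Om$ are a random projection for the kernel $\K^2$, whose good clusterings may be different. Methods that choose kernel evaluations adaptively, such as coresets \cite{JKLZ}, also lie outside the model.

Several ingredients of our proofs come from elsewhere. Correcting a low-rank approximation by a stochastic estimate of the residual is the idea of the Hutch++ trace estimator \cite{Hpp}. Bartl and Mendelson \cite{BM} build uniform mean estimators by estimating each link of a chain separately, and Audibert and Bousquet \cite{AB} combine chaining with (F4). Lemma~\ref{lem:area} is a dyadic form of an identity between Gaussian width and least squares risk \cite{PZ,Zadik}. Spiked Wigner matrices were used for matrix-vector lower bounds in \cite{SER}.

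\section{Corrected Kernel K-means Clustering}\label{sec:theory}

In this section $\Kh$ is any fixed symmetric matrix, and $\E=\K-\Kh$. Let $\widehat\LL$ be the objective \eqref{eq:cost} with $\Kh$ in place of $\K$. Then
\begin{equation}\label{eq:split}
\LL(\CC)=\widehat\LL(\CC)+\tr(\E)-\sum_{j=1}^k\uu_{S_j}^T\E\uu_{S_j}.
\end{equation}
The term $\tr(\E)$ is the same for all partitions, so only the last sum needs to be estimated. Fix $0<\delta\le0.1$, put $\tau=\sqrt{2\log(k/\delta)}$, and let $r\ge4\tau^2$ be an integer. Note that $\tau>2$. Draw independent $n\times r$ Gaussian matrices $\Om_1,\Om_2$ and set
\[
\A=\frac1{\sqrt r}\Om_1^T\E,\qquad \bb M=\frac1r\Om_2\Om_2^T\E.
\]
Both can be computed from $\Kh$ and the sketches $\K\Om_1$, $\K\Om_2$.

For a fixed $S$, the quantity $\uu_S^T\bb M\uu_S$ is an unbiased estimate of $\uu_S^T\E\uu_S$. It is not accurate for all $S$ at once, because $S$ can follow the noise in the $n$ rows of $\Om_2$. We therefore approach $\uu_S$ along a chain of vectors that depend on $S$ only through a coarse radius and noisy copies of $\A\uu_S$. The matrix $\bb M$ is applied only to the links of this chain.

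Assume $\A\ne\bb 0$; otherwise all estimates are set to zero. Let $\alpha=\|\A\|_F/\sqrt k$. Given $S$, let $\rho=\rho(S)$ be the least positive integer multiple of $\alpha$ with $\rho\ge|\uu_S|_\A$. There are at most $\lceil\sqrt k\rceil\le k$ possible values of $\rho$. Define
\[
T_\rho=\{\vv\in\R^n:\|\vv\|\le1,\ |\vv|_\A\le\rho\},\qquad\sigma_\ell=2^{-\ell}\rho/\tau,\qquad L=\lfloor\log_2(r/\tau^2)\rfloor.
\]
The set $T_\rho$ is compact and convex, and it contains $\bb 0$ and $\uu_S$. Put $\vv_0=\bb 0$. For $\ell=1,\dots,L$, draw an independent Gaussian vector $\g_\ell\in\R^r$ and let
\begin{equation}\label{eq:chain}
\bxi_\ell=\A\uu_S+\sigma_\ell\g_\ell,\qquad\vv_\ell=\text{the least-norm minimizer of }\|\A\vv-\bxi_\ell\|\text{ over }T_\rho.
\end{equation}
Write $\x_\ell=\vv_\ell+\vv_{\ell-1}$ and $\hh_\ell=\vv_\ell-\vv_{\ell-1}$. Let $\chi_\ell=1$ if $\|\A\hh_\ell\|\le6\sqrt r\sigma_\ell$, and $\chi_\ell=0$ otherwise. The estimate for $S$ and the \emph{corrected objective} are
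\begin{equation}\label{eq:corrected}
q(S)=\sum_{\ell=1}^L\chi_\ell\,\x_\ell^T\bb M\hh_\ell,\qquad\widetilde\LL(\CC)=\widehat\LL(\CC)-\sum_{j=1}^k\Ex_\g\,q(S_j).
\end{equation}
Here $\Ex_\g$ averages over $\g_1,\dots,\g_L$ only, so $\widetilde\LL$ is determined by $\Kh$ and the sketch.

\begin{thm}\label{thm:main}
Let $0<\delta\le0.1$ and $r\ge8\log(k/\delta)$. With probability at least $1-\delta$ over $\Om_1$ and $\Om_2$,
\begin{equation}\label{eq:uniform}
\max_{\CC\in\mathcal C}\big|\widetilde\LL(\CC)+\tr(\E)-\LL(\CC)\big|\lesssim\sqrt{\frac{k\log(k/\delta)}r}\,\|\E\|_F.
\end{equation}
On this event, every minimizer $\widehat\CC$ of $\widetilde\LL$ satisfies
\begin{equation}\label{eq:excess}
\LL(\widehat\CC)-\LL(\CC^*)\lesssim\sqrt{\frac{k\log(k/\delta)}r}\,\|\E\|_F.
\end{equation}
\end{thm}

\subsection{Proof of Theorem~\ref{thm:main}}

The case $\E=\bb 0$ is trivial, so assume $\E\ne\bb 0$. We begin with a width bound that does not involve $n$.

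\begin{lem}\label{lem:width}
For any matrix $\B$ and $a,b>0$, the set $\{\B\vv:|\vv|_\B\le a,\ \|\vv\|\le b\}$ has Gaussian width at most $\tau a+b\|\B\|_F/\sqrt k$.
\end{lem}

\begin{proof}
Write $\langle\g,\B\e_i\rangle=\|\B\e_i\|z_i$, where the $z_i$ are standard normal and possibly dependent. From $|z_i|\le\tau+(|z_i|-\tau)_+$ and the Cauchy--Schwarz inequality,
\[
\langle\g,\B\vv\rangle\le\tau|\vv|_\B+\|\vv\|\Big(\sum_i\|\B\e_i\|^2(|z_i|-\tau)_+^2\Big)^{1/2}.
\]
Since $e^{-(t+\tau)^2/2}\le e^{-\tau^2/2}e^{-t^2/2}$ for $t\ge0$, we have $\Ex(|z_i|-\tau)_+^2\le e^{-\tau^2/2}\le1/k$. Jensen's inequality finishes the proof.
\end{proof}

The next lemma shows that vectors of $T_\rho$ that are close under $\A$ are also close under $\E$.

\begin{lem}\label{lem:first}
There is an absolute constant $c_1>0$ such that, with probability at least $1-\delta/2$, we have $0<\|\A\|_F\le2\|\E\|_F$ and
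\begin{equation}\label{eq:transfer}
\|\E(\vv-\vv')\|\le\|\A(\vv-\vv')\|+c_1\tau\rho/\sqrt r\qquad\text{for all }\rho\ge\alpha\text{ and }\vv,\vv'\in T_\rho.
\end{equation}
\end{lem}

\begin{proof}
Let $J=\{i:\|\A\e_i\|<\|\E\e_i\|/2\}$ and $X=\{\E\vv:|\vv|_\E\le1,\ \|\vv\|\le\sqrt k/\|\E\|_F\}$. The set $X$ lies in the unit ball, and $w(X)\le\tau+1$ by Lemma~\ref{lem:width}. Consider the three events
\[
\tfrac12\|\E\|_F\le\|\A\|_F\le2\|\E\|_F,\qquad\sum_{i\in J}\|\E\e_i\|^2\le\frac{\|\E\|_F^2}k,\qquad\sup_{\x\in X}\big|\|\Om_1^T\x\|-\sqrt r\|\x\|\big|\lesssim\tau.
\]
The first fails with probability at most $2e^{-r/4}$ by (F1). The second fails with probability at most $ke^{-r/4}$, by (F1) for each column and Markov's inequality. The third fails with probability at most $e^{-\tau^2}$ by (F3). The total is at most $(k+3)\delta^2/k^2\le\delta/2$.

Suppose all three hold, and let $\hh=\vv-\vv'$. We have $\|\E\|_F/\sqrt k\le2\alpha\le2\rho$, so $\|\hh\|\,\|\E\|_F/\sqrt k\le4\rho$. Treating the indices outside $J$ and inside $J$ separately gives
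\[
|\hh|_\E\le2|\hh|_\A+\|\hh\|\,\|\E\|_F/\sqrt k\le8\rho.
\]
Hence $\E\hh/(8\rho)\in X$, and the third event gives \eqref{eq:transfer}.
\end{proof}

From now on, fix an $\Om_1$ for which Lemma~\ref{lem:first} holds. For a given set $S$, write $\uu=\uu_S$ and $D_\ell=\Ex_\g\|\A(\vv_\ell-\uu)\|^2$. The following bound controls all levels of the chain together, which avoids losing a factor $L$.

\begin{lem}\label{lem:area}
For every $S$, we have $\sum_{\ell=0}^LD_\ell/\sigma_\ell\le9\tau\rho$.
\end{lem}

\begin{proof}
Let $V=\A T_\rho-\A\uu$, which contains $\bb 0$. For a fixed vector $\g$, define
\[
\varphi(\sigma)=\max_{\bb p\in V}\Big\{\langle\g,\bb p\rangle-\frac{\|\bb p\|^2}{2\sigma}\Big\}\ge0.
\]
The maximizer $\bb p_\sigma$ is the point of $V$ nearest to $\sigma\g$. Using it as a candidate for $\varphi(2\sigma)$ gives $\varphi(2\sigma)-\varphi(\sigma)\ge\|\bb p_\sigma\|^2/(4\sigma)$. Therefore
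\[
\sum_{\ell=1}^L\frac{\|\bb p_{\sigma_\ell}\|^2}{4\sigma_\ell}\le\varphi(\sigma_0)\le\max_{\bb p\in V}\langle\g,\bb p\rangle.
\]
For Gaussian $\g$, the vector $\bb p_{\sigma_\ell}$ has the law of $\A(\vv_\ell-\uu)$. By Lemma~\ref{lem:width}, the right side has expectation $w(\A T_\rho)\le\tau\rho+\alpha\le2\tau\rho$. Finally, $D_0/\sigma_0\le\rho^2/\sigma_0=\tau\rho$.
\end{proof}

\begin{lem}\label{lem:cluster}
With probability at least $1-\delta/2$ over $\Om_2$, every non-empty $S$ satisfies
\[
\Ex_\g\big|q(S)-\uu_S^T\E\uu_S\big|\lesssim\tau\rho(S)/\sqrt r.
\]
\end{lem}

\begin{proof}
Put $\eta=\tau\rho/\sqrt r\le\rho/2$. The choice of $L$ gives
\begin{equation}\label{eq:last}
\eta\le\sqrt r\sigma_L\le2\eta.
\end{equation}
Since $\E$ is symmetric, $\x_\ell^T\E\hh_\ell=\vv_\ell^T\E\vv_\ell-\vv_{\ell-1}^T\E\vv_{\ell-1}$. With $Z_\ell=\chi_\ell\,\x_\ell^T(\bb M-\E)\hh_\ell$, telescoping gives
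\begin{equation}\label{eq:three}
\uu^T\E\uu-q(S)=(\uu+\vv_L)^T\E(\uu-\vv_L)+\sum_{\ell=1}^L(1-\chi_\ell)\x_\ell^T\E\hh_\ell-\sum_{\ell=1}^LZ_\ell.
\end{equation}

\emph{The first two terms.} Projection onto the convex set $\A T_\rho$ is non-expansive, so $\|\A(\vv_\ell-\uu)\|\le\sigma_\ell\|\g_\ell\|$ for $\ell\ge1$. By \eqref{eq:transfer} and \eqref{eq:last}, the first term of \eqref{eq:three} has expected absolute value at most $2(2+c_1)\eta$.

We also have $\|\A(\vv_0-\uu)\|\le\tau\sigma_0\le2\sqrt r\sigma_0$. Thus $\chi_\ell=1$ whenever $\|\g_\ell\|$ and, for $\ell\ge2$, $\|\g_{\ell-1}\|$ are at most $2\sqrt r$. By (F1), $\Pr(\chi_\ell=0)\le2e^{-r/4}$. Moreover, $|\x_\ell^T\E\hh_\ell|\le2(2\rho+c_1\eta)\lesssim\rho$ always. So the second term has expected absolute value $\lesssim Le^{-r/4}\rho\lesssim\eta$.

\emph{An exponential moment for one link.} Let $\x,\y$ be fixed and let $\boldsymbol\omega$ be Gaussian. Diagonalizing $(\x\y^T+\y\x^T)/2$ shows that $\langle\x,\boldsymbol\omega\rangle\langle\y,\boldsymbol\omega\rangle-\langle\x,\y\rangle$ has the law of $b_1(z_1^2-1)+b_2(z_2^2-1)$. Here $z_1,z_2$ are independent standard normal variables and $b_1^2+b_2^2\le\|\x\|^2\|\y\|^2$. Since $\log\Ex e^{t(z_1^2-1)}\le2t^2$ for $|t|\le1/4$,
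\begin{equation}\label{eq:mgf}
\log\Ex\exp\Big(\beta\,\x^T\big(\tfrac1r\Om_2\Om_2^T-\I\big)\y\Big)\le\frac{2\beta^2\|\x\|^2\|\y\|^2}r\qquad\text{if }|\beta|\,\|\x\|\,\|\y\|\le\frac r4.
\end{equation}
Let $c_2=6+c_1$. If $\chi_\ell=1$, then $\|\E\hh_\ell\|\le c_2\sqrt r\sigma_\ell$ by \eqref{eq:transfer} and \eqref{eq:last}. Also $\|\x_\ell\|\le2$. Define
\[
\beta_\ell=\frac{\sqrt r}{8c_2\sigma_\ell},\qquad f_\ell=\beta_\ell|Z_\ell|-\frac{8\beta_\ell^2}r\|\E\hh_\ell\|^2.
\]
The quantity $f_\ell$ is a function of $\rho$, $\bxi_1,\dots,\bxi_\ell$ and $\Om_2$, and has no other dependence on $S$. Applying \eqref{eq:mgf} with $\beta=\pm\beta_\ell$ gives $\Ex_{\Om_2}e^{f_\ell}\le2$ for all fixed $\rho,\bxi_1,\dots,\bxi_\ell$. When $\chi_\ell=0$, this inequality is immediate.

\emph{One event for all clusters.} Let $\nu_{\rho,\ell}$ be the law of $(\bxi_1,\dots,\bxi_\ell)$ under which each $\bxi_m$, given its predecessors, is $\mathcal N(\A\vv_{m-1},\sigma_m^2\I)$. Here $\vv_0=\bb 0$, and each later $\vv_m$ is the function of $\bxi_m$ defined in \eqref{eq:chain}. For a given $\rho$, this law depends on neither $S$ nor $\Om_2$. Apply Fubini's theorem, Markov's inequality and a union bound over $\ell$ and the at most $k$ values of $\rho$. With probability at least $1-\delta/2$ over $\Om_2$,
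\begin{equation}\label{eq:event}
\log\Ex_{\nu_{\rho,\ell}}e^{f_\ell}\le\log(2^{\ell+2}k/\delta)\le\ell+\tau^2\qquad\text{for all }\rho\text{ and }\ell.
\end{equation}

Fix such an $\Om_2$, and take any $S$. Under \eqref{eq:chain}, the $\bxi_m$ are independent with laws $\mathcal N(\A\uu,\sigma_m^2\I)$. By the chain rule, the relative entropy of the law of $(\bxi_1,\dots,\bxi_\ell)$ with respect to $\nu_{\rho,\ell}$ is
\[
H_\ell=\sum_{m=1}^\ell\frac{D_{m-1}}{2\sigma_m^2}.
\]
Now (F4) and \eqref{eq:event} give $\Ex_\g f_\ell\le H_\ell+\ell+\tau^2$. By \eqref{eq:transfer}, $\Ex_\g\|\E\hh_\ell\|^2\le3(D_\ell+D_{\ell-1}+c_1^2\eta^2)$. Together these yield
\[
\sqrt r\,\Ex_\g|Z_\ell|\lesssim\sigma_\ell H_\ell+\sigma_\ell(\ell+\tau^2)+\frac{D_\ell+D_{\ell-1}}{\sigma_\ell}+\frac{\eta^2}{\sigma_\ell}.
\]
We sum each term over $1\le\ell\le L$, using Lemma~\ref{lem:area} and \eqref{eq:last}:
\begin{align*}
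\sum_\ell\sigma_\ell H_\ell&\le\sum_{m=1}^L\frac{D_{m-1}}{\sigma_m}\le18\tau\rho,&\sum_\ell\sigma_\ell(\ell+\tau^2)&\le\sigma_0(2+\tau^2)\le2\tau\rho,\\
\sum_\ell\frac{D_\ell+D_{\ell-1}}{\sigma_\ell}&\le27\tau\rho,&\sum_\ell\frac{\eta^2}{\sigma_\ell}&\le\frac{2\eta^2}{\sigma_L}\le2\tau\rho.
\end{align*}
Hence $\sum_\ell\Ex_\g|Z_\ell|\lesssim\eta$, which bounds the last term of \eqref{eq:three}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The clusters of a partition are disjoint, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:radii}
\sum_{j=1}^k\rho(S_j)\le k\alpha+\sum_{j=1}^k\Big(\sum_{i\in S_j}\|\A\e_i\|^2\Big)^{1/2}\le2\sqrt k\|\A\|_F\le4\sqrt k\|\E\|_F.
\end{equation}
Summing Lemma~\ref{lem:cluster} over the clusters and using \eqref{eq:split} proves \eqref{eq:uniform}. Applying \eqref{eq:uniform} to $\widehat\CC$ and $\CC^*$ proves \eqref{eq:excess}.
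\end{proof}

The correction can also be written as an ordinary K-means problem. Let $\Delta$ be the left side of \eqref{eq:uniform}. Choose a symmetric $\bb X$ that minimizes $\max_\CC|\tr(\CC\bb X\CC^T)+\widetilde\LL(\CC)|$, which is a linear program with exponentially many constraints. The candidate $\K-\tr(\Kh)\I/k$ shows that the minimum is at most $\Delta$. Adding $t\I$ to $\bb X$ shifts all costs equally, and $\bb X+t\I=\bb Y^T\bb Y$ for large $t$. Any optimal K-means clustering of the columns of $\bb Y$ then has excess cost at most $4\Delta$. This $\bb Y$ need not have low rank, so in Section~\ref{sec:method} we work with $\widetilde\LL$ directly.

\subsection{Tightness}

The following lower bounds apply even though the algorithm only has to output one good partition.

\begin{thm}\label{thm:lower}
Let $k\ge2$ and $c_0=2\cdot2400^2$. Consider any sketching algorithm of width $s$.
\begin{enumerate}
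\item[(a)] Let $n=km$ for an integer $m\ge100$, and suppose $s\le n/c_0$. There is an $n\times n$ matrix $\K\succeq0$ with $\LL(\CC^*)\le6n$ and $\|\K\|_F^2\le72n+(n\log k)/s$ on which, with probability greater than $1/3$, the excess cost is greater than $\frac1{400}\sqrt{nk\log k/(2s)}$.
\item[(b)] Let $n=k+1$ and $\gamma\ge1$. If the output is a $\gamma$-approximation with probability at least $2/3$ for every $\K\succeq0$, then $s\ge\lfloor n/4\rfloor/3$.
\item[(c)] If the output is a $(1+\eps)$-approximation with probability at least $2/3$ for every $n$ and every $\K\succeq0$, then $s\gtrsim k+\sqrt{k\log k}/\eps$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Label the points by $1,\dots,k$, uniformly among the \emph{balanced} labelings, which use each label $m$ times. Let $\PP$ be the projection $\CC^T\CC$ of this partition. With an independent $n\times n$ Gaussian matrix $\GG$, put
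\[
\K=3\I+\W+\theta\PP,\qquad\W=\frac{\GG+\GG^T}{\sqrt{2n}},\qquad\theta=\sqrt{\frac{n\log k}{2ks}}.
\]
Extend the algorithm arbitrarily to all sketches, and let $\widehat\PP$ be the projection of its output. We first bound the probability of the event $\mathcal B=\{\|\PP-\widehat\PP\|_F^2\le k/100\}$, with the randomness of the algorithm fixed.

Let $\mu$ be the joint law of $(\PP,\K\Om)$. Let $\nu$ be their joint law when the term $\theta\PP$ in $\K$ is replaced by $\theta\one\one^T/n$, which makes them independent. Let $\Pii$ project onto the range of $\Om$. The sketch is a function of $\mathcal R(\K)=\K-(\I-\Pii)\K(\I-\Pii)$. The map $\mathcal R$ is an orthogonal projection on the space of symmetric matrices, and $\|\mathcal R(\B)\|_F^2\le2\|\B\Pii\|_F^2$. On that space, $\W$ is normal with variance $2/n$ in every direction. The matrix $\PP_0=\PP-\one\one^T/n$ is a projection, and by symmetry $\Ex\PP_0=\frac{k-1}{n-1}(\I-\one\one^T/n)\preceq\frac kn\I$. Hence
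\[
\KL(\mu\|\nu)\le\frac{n\theta^2}4\Ex\|\mathcal R(\PP_0)\|_F^2\le\frac{n\theta^2}2\Ex\tr(\PP_0\Pii)\le\frac{\theta^2ks}2=\frac{n\log k}4.
\]

Next we count the balanced labelings that satisfy $\mathcal B$ for a fixed $\widehat\PP$. Fix one of them, with projection $\PP'$. Any other has $\|\PP-\PP'\|_F^2\le k/25$, that is, $\tr(\PP\PP')\ge0.98k$. Let $n_{ab}$ count the points with label $a$ in the first labeling and $b$ in the second. Then
\[
0.98k\le\sum_{a,b}n_{ab}^2/m^2\le\sum_a\max_bn_{ab}/m.
\]
So the second labeling is obtained from the first by applying a map on the labels and then changing at most $n/50$ points. This leaves at most $k^k\binom n{\lfloor n/50\rfloor}k^{n/50}\le k^{0.03n}e^{0.1n}$ choices. The number of balanced labelings is $n!/(m!)^k\ge k^n(e\sqrt m)^{-k}\ge k^ne^{-0.04n}$. Therefore $\nu(\mathcal B)\le k^{-0.97n}e^{0.14n}\le k^{-n/2}$. Apply (F4) with $f$ equal to $\frac12n\log k$ on $\mathcal B$ and $0$ elsewhere. This gives
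\[
\mu(\mathcal B)\le\frac{\frac14n\log k+\log2}{\frac12n\log k}\le0.51.
\]

Call $\W$ \emph{good} if $\|\W\|_2\le3$ and $|\tr(\CC\W\CC^T)|\le3\sqrt{k\log k}$ for all $\CC\in\mathcal C$. Each of these traces is $\mathcal N(0,2k/n)$. By (F2) and a union bound, $\W$ fails to be good with probability at most $2e^{-n/4}+2k^{n-9n/4}<0.01$. For good $\W$ we have $0\preceq3\I+\W\preceq6\I$. Thus $\K\succeq0$, the planted partition costs at most $6n$, and $\|\K\|_F^2\le72n+2\theta^2k$, as required. If in addition $\mathcal B$ fails, the excess cost is at least
\[
\tr\big((\PP-\widehat\PP)\K\big)=\frac\theta2\|\PP-\widehat\PP\|_F^2+\tr\big((\PP-\widehat\PP)\W\big)>\frac{\theta k}{200}-6\sqrt{k\log k}\ge\frac{\theta k}{400}.
\]
The last step uses $\theta k=\sqrt{nk\log k/(2s)}\ge2400\sqrt{k\log k}$. With probability at least $0.48$, $\W$ is good and $\mathcal B$ fails. Averaging gives a fixed input with the stated properties.

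(b) We may assume $N=\lfloor n/4\rfloor\ge1$. A partition of $k+1$ points into $k$ clusters merges exactly one pair $\{i,j\}$. Its cost is $\dd^T\K\dd$, where $\dd=(\e_i-\e_j)/\sqrt2$. Fix $N$ disjoint quadruples of points, split each into two pairs, and choose one quadruple uniformly. Let $\dd_1,\dd_2$ be the vectors of its pairs and let $U$ be their span. Independently, choose $b$ uniformly from $\{1,2\}$, and choose $\bb H$ uniformly from the symmetric matrices with $\I\preceq\bb H\preceq2\I$. For $\zeta\ge0$ put
\[
\bb F_\zeta=\I-(1-\zeta)(\dd_1\dd_1^T+\dd_2\dd_2^T),\qquad\K=\bb F_\zeta(\bb H+2\gamma\dd_b\dd_b^T)\bb F_\zeta.
\]
Merging pair $3-b$ costs at most $2\zeta^2$, and merging pair $b$ costs at least $(1+2\gamma)\zeta^2$. Any other pair costs at least $\|\bb F_0\dd\|^2\ge1/2$. So for small $\zeta>0$, the only $\gamma$-approximation merges pair $3-b$.

Fix $\Om$, with range $V$. The $N$ possible planes $U$ are mutually orthogonal, so at most $s$ of them meet $V$ non-trivially. Suppose $U\cap V=\{\bb 0\}$. Then $\bb F_0$ is injective on $V$. As $\zeta\to0$, the projection onto $\bb F_\zeta V$ therefore converges to the projection onto $\bb F_0V\subseteq U^\perp$. Hence the component $\dd_b'$ of $\dd_b$ orthogonal to $\bb F_\zeta V$ converges to $\dd_b$, and
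\[
\K\Om=\bb F_\zeta(\bb H+\B_b)\bb F_\zeta\Om,\qquad\text{where }\B_b=2\gamma\big(\dd_b\dd_b^T-\dd_b'(\dd_b')^T\big)\to\bb 0.
\]
Since $\bb H$ has a density, the total variation distance between $\bb H+\B_1$ and $\bb H+\B_2$ tends to zero. The conditional success probability thus has upper limit at most $1/2$. Averaging over $\Om$ and the quadruple, the reverse Fatou lemma gives $2/3\le1/2+s/(2N)$.

(c) Part (b) and $s\ge1$ give $s\gtrsim k$. Let $m=\lfloor\eps^{-1}\sqrt{(\log k)/k}\rfloor$. If $m<100$, then $\sqrt{k\log k}/\eps<100k$ and we are done. Otherwise take $n=km$. If $s\le n/c_0$, then part (a) gives, with probability greater than $1/3$, an excess cost above $6\sqrt{k\log k}\ge6\eps n\ge\eps\LL(\CC^*)$. This is a contradiction, so $s>n/c_0\gtrsim\sqrt{k\log k}/\eps$.
\end{proof}

For $s\ge\log k$, the excess cost in part (a) is $\gtrsim\sqrt{k\log k/s}\,\|\K\|_F$. Taking $\Kh=\bb 0$ and $s=2r$ shows that, for constant $\delta$, the bound \eqref{eq:excess} is sharp for all $k$ and $r$ that it covers.

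\section{The Proposed Method}\label{sec:method}

The matrices $\Om_1,\Om_2$ do not depend on $\Kh$. We can therefore build the approximation and its correction in the same pass. For the approximation we use the two-sided sketch of \cite{CW,TYUC}. Algorithm~\ref{alg} gives the full method. It has width $36r$, and $\Kh$ and $\bb M$ are stored in factored form with $O(nr)$ numbers. We have not optimized the constants.

\begin{algorithm}[ht]
\caption{Corrected One-Pass Kernel K-means}\label{alg}
\textbf{Input:} kernel matrix $\K$, number of clusters $k$, $\delta\in(0,0.1]$, integer $r\ge8\log(k/\delta)$

\textbf{Output:} $\widehat\CC\in\mathcal C$
\begin{algorithmic}[1]
\STATE draw independent Gaussian $\Om_1,\Om_2,\Om_3,\Om_4$ with $n$ rows and $r,r,9r,25r$ columns
\STATE compute $\K[\Om_1\ \Om_2\ \Om_3\ \Om_4]$ in one pass
\STATE $\Q\leftarrow$ an orthonormal basis of the range of $\K\Om_3$
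\STATE $\B\leftarrow\Q(\Om_4^T\Q)^\dagger(\K\Om_4)^T$ and $\Kh\leftarrow(\B+\B^T)/2$
\STATE form $\A$ and $\bb M$ from $\E\Om_i=\K\Om_i-\Kh\Om_i$, $i=1,2$
\STATE return a minimizer $\widehat\CC$ of the corrected objective \eqref{eq:corrected}
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:onepass}
With probability at least $1-2\delta$, the output of Algorithm~\ref{alg} satisfies
\[
\LL(\widehat\CC)-\LL(\CC^*)\lesssim\sqrt{\frac{k\log(k/\delta)}r}\,\|\K-\K_r\|_F\lesssim\frac{\sqrt{k\log(k/\delta)}}r\,\tr(\K-\K_{\lfloor r/2\rfloor}).
\]
Consequently, for $k\ge2$ and $0<\eps\le1$, the least width that gives a $(1+\eps)$-approximation with probability at least $2/3$ on all kernel matrices is
\[
\Theta\Big(k+\frac{\sqrt{k\log k}}\eps\Big).
\]
\end{thm}

\begin{proof}
We first recall the standard bound on $\|\K-\Kh\|_F$. Let $\UU$ be a fixed $n\times d$ matrix with orthonormal columns, and put $\bb R=\K-\UU\UU^T\K$. Let $\GG$ be an $m\times n$ Gaussian matrix with $\sqrt m\ge\sqrt d+2\sqrt r$. By (F1) and (F2), with probability at least $1-2e^{-r/2}$ we have $\|\GG\bb R\|_F\le2\sqrt m\|\bb R\|_F$, and the least singular value of $\GG\UU$ is at least $\sqrt r$. In that case,
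\begin{equation}\label{eq:solve}
\|\K-\UU(\GG\UU)^\dagger\GG\K\|_F=\|\bb R-\UU(\GG\UU)^\dagger\GG\bb R\|_F\le\big(1+2\sqrt{m/r}\big)\|\bb R\|_F.
\end{equation}
Apply this with $\GG=\Om_3^T$ and the leading $\min\{r,n\}$ eigenvectors of $\K$ as $\UU$. The rows of $\UU(\GG\UU)^\dagger\GG\K$ lie in the range of $\Q$, so
\[
\|\K-\Q\Q^T\K\|_F=\|\K-\K\Q\Q^T\|_F\le7\|\K-\K_r\|_F.
\]
Now condition on $\Om_3$ and apply \eqref{eq:solve} with $\GG=\Om_4^T$ and $\UU=\Q$. Symmetrizing $\B$ does not increase the error. Hence $\|\E\|_F\le77\|\K-\K_r\|_F$, except with probability at most $4e^{-r/2}\le\delta$. Since $\Kh$ is independent of $\Om_1$ and $\Om_2$, Theorem~\ref{thm:main} gives the first inequality.

Let $t=\tr(\K-\K_{\lfloor r/2\rfloor})$. The $(r+1)$-st eigenvalue of $\K$ is at most $2t/r$, so $\|\K-\K_r\|_F^2\le2t^2/r$. This gives the second inequality. If $r\ge2k$, then $t\le\LL(\CC^*)$. Taking $\delta=0.1$ and $r$ a large enough constant multiple of $k+\sqrt{k\log k}/\eps$ gives a $(1+\eps)$-approximation with probability at least $0.8$. The matching lower bound is Theorem~\ref{thm:lower}(c).
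\end{proof}

The theorem separates dense sketching from column sampling. Experiments in \cite{PB} suggested that mixing the columns of $\K$ allows a smaller sketch than the Nystr\"om method. By \cite{FWY}, sampling needs $\Omega(k/\eps)$ columns in the worst case, however they are processed. At $\eps=\sqrt{(\log k)/k}$, this is $\Omega(k^{3/2}/\sqrt{\log k})$ columns, while Algorithm~\ref{alg} keeps $O(k)$. The algorithm does read every entry of $\K$ once.

We turn to the last step of the algorithm. One sample of $q(S)$ requires $O(\log r)$ convex least squares problems. By Lemma~\ref{lem:cluster} and Markov's inequality, a sample has error $\lesssim\tau\rho(S)/\sqrt r$ with probability at least $3/4$. By Hoeffding's inequality and a union bound over all $S$, we may replace $\Ex_\g q(S)$ by the median of $O(n+\log(1/\delta))$ independent samples. This adds $\delta$ to the failure probability.

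It is also unnecessary to examine every partition. Exact K-means on $r$ features can be solved by listing $n^{O(kr)}$ partitions \cite{IKI}, and a partition polytope argument in the style of \cite{HOR} gives the same count here. Let $\UU$ be an orthonormal basis of the range of $\Kh$, and define
\[
\y_i=\big(\UU^T\e_i,\ \A\e_i,\ \|\A\e_i\|,\ 1\big)\in\R^d,\qquad d\le19r+2.
\]
Call a labeling \emph{separable} if there are $\bb t_1,\dots,\bb t_k\in\R^d$ such that the label of each $i$ is the unique maximizer of $j\mapsto\langle\bb t_j,\y_i\rangle$. Split the clusters of each separable labeling by any fixed rule until $k$ of them are non-empty, and call the resulting family $\mathcal C_0\subseteq\mathcal C$. The separable labelings are read off from the cells of an arrangement of at most $nk^2$ hyperplanes in $\R^{kd}$. So $\mathcal C_0$ can be listed with $n^{O(kr)}$ arithmetic operations.

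\begin{prop}
Theorem~\ref{thm:onepass} remains true when $\widetilde\LL$ is minimized over $\mathcal C_0$.
\end{prop}

\begin{proof}
By \eqref{eq:uniform}, it suffices to find a member of $\mathcal C_0$ with excess cost $\lesssim\tau\sqrt{k/r}\,\|\E\|_F$ on the event of Lemma~\ref{lem:first}. Map each labeling, with possibly empty clusters $S_j$, to $(\sum_{i\in S_j}\y_i)_{j\le k}\in\R^{kd}$. Each vertex of the convex hull of these points uniquely maximizes an open set of linear functionals. Since $\y_i\ne\bb 0$, one of these functionals has no ties. Hence each vertex is the image of a separable labeling.

The image of the optimal partition $S_1^*,\dots,S_k^*$ is a convex combination of vertices. Average the cluster indicators of the corresponding separable labelings with the same weights. This gives vectors $\x_1,\dots,\x_k\in[0,1]^n$ with $\sum_i(\x_j)_i\y_i=\sum_{i\in S_j^*}\y_i$. Put $\vv_j=\x_j/\sqrt{|S_j^*|}$ and $\uu_j=\uu_{S_j^*}$. The four blocks of the $\y_i$ give
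\[
\UU^T\vv_j=\UU^T\uu_j,\qquad\A\vv_j=\A\uu_j,\qquad|\vv_j|_\A=|\uu_j|_\A,\qquad\|\vv_j\|^2\le\one^T\x_j/|S_j^*|=1.
\]
Thus $\vv_j^T\Kh\vv_j=\uu_j^T\Kh\uu_j$. If $\E\ne\bb 0$, then $\vv_j\in T_{\rho(S_j^*)}$, and \eqref{eq:transfer} and \eqref{eq:radii} apply. In either case,
\[
\sum_j|\vv_j^T\K\vv_j-\uu_j^T\K\uu_j|\le2\sum_j\|\E(\vv_j-\uu_j)\|\lesssim\tau\sqrt{k/r}\,\|\E\|_F.
\]
On the non-negative orthant, let $\psi(\x)=\|\K^{1/2}\x\|^2/\one^T\x$, with $\psi(\bb 0)=0$. This function is positively homogeneous, and it is subadditive by the triangle and Cauchy--Schwarz inequalities. It is therefore convex. So one of the averaged labelings has $\sum_j\psi(\one_{S_j})\ge\sum_j\psi(\x_j)=\sum_j\vv_j^T\K\vv_j$. Splitting clusters does not decrease the left side, and \eqref{eq:cost} completes the proof.
\end{proof}

\section{Conclusions}

We studied kernel K-means when only a one-pass sketch of the kernel matrix is kept. Estimating the residual of an approximation replaces the trace norm bound of \cite{PB} by a Frobenius norm bound that decreases with the sketch size. The resulting method needs $O(k+\sqrt{k\log k}/\eps)$ columns for a $(1+\eps)$-approximation, and no sketching algorithm needs fewer, up to a constant factor.

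Two questions remain. We do not know whether a low-rank surrogate with the same accuracy can be computed from the sketch in polynomial time, which would allow existing K-means software to be used unchanged. We also do not know whether products with $\K$ that are chosen adaptively can reduce the number of columns.

\end{document}
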